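\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\W{\mathcal{W}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Bloom Filter Encodings Preserve Margins in Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In hyperdimensional computing, a set of $s$ symbols from an alphabet of size $m$ can be encoded as a Bloom filter and passed to a linear classifier. Thomas et al.\ showed that dimension $O(s^3\log m/\gamma^2)$ preserves dot-products well enough to keep two classes separable when their convex hulls are at squared distance $\gamma$. We show that dimension $O(s^2\log m/\gamma)$ is enough, with the same independence and the same order of hash functions. With more independence, one filter of this dimension preserves the margins of all such pairs of classes up to a constant factor. For large alphabets this is optimal up to a constant among all encodings, linear or not. Finally, we prove that every encoding that preserves dot-products needs dimension cubic in $s$, up to logarithmic factors. Preserving margins is therefore strictly cheaper than preserving dot-products.
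\end{abstract}

\section{Introduction}

Hyperdimensional computing (HDC) stores data as long vectors of low precision and learns with simple rules, most often linear ones \citep{kanerva}. The length $d$ of these vectors is the number of parameters to be trained, and it largely determines the cost of the hardware. A basic question is how small $d$ can be before the encoding destroys the structure that the classifier needs.

For categorical data over a very large alphabet, Thomas et al.\ \citep{thomas} proposed the Bloom filter \citep{bloom} as an encoder. It is binary, needs no codebook, and is computed from $k$ hash values per symbol. Their main theorem says that the dot-product of two filters estimates the size of the intersection of the underlying sets. They deduce that two classes with separation $\gamma$ remain linearly separable when $k=O(s\log m/\gamma)$ and $d=O(s^3\log m/\gamma^2)$.

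Here we analyze the classifier directly and determine the dimension that the problem requires. We prove the following.
\begin{itemize}
\item Every linear function of the input, not only an intersection size, can be read linearly from the filter, with error governed by the norm of its weights (Theorem~\ref{thm:readout}). Under the hashing assumption of \citep{thomas}, this lowers the dimension needed to classify all inputs of a task to $O(s^2\log m/\gamma)$, a saving of a factor $s/\gamma$.
\item With $O(s^2/\gamma)$-independent hashing, a single filter of this dimension preserves the margins of all tasks at once, up to a constant factor (Theorem~\ref{thm:all}).
\item No encoding achieves the latter guarantee in a smaller order of dimension when the alphabet is large (Theorem~\ref{thm:margin}). Giving up the margin, and asking only for separability, saves at most the factor $\log m$ (Theorem~\ref{thm:topology}).
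\item The cubic bound of \citep{thomas} for dot-products is optimal, up to logarithmic factors, among all encodings (Theorem~\ref{thm:dot}). Thus our saving cannot be obtained by sharpening the dot-product estimate, even with a different encoder.
\end{itemize}

\section{Background and Related Work}

\subsection{Bloom Filters as Inputs to Learning}

Following \citep{thomas}, Clarkson, Ubaru and Yang \citep{clarkson} analyzed the capacity of several HDC architectures, including Bloom filters, for membership tests and the estimation of intersections. Daniely et al.\ \citep{daniely} learn sparse functions from similar hashed sketches, using a hidden layer to decode the sketch. For a linear classifier that acts on the filter itself and is correct on all inputs, the bound of \citep{thomas} is the best we know.

\subsection{Random Projections and Margins}

For real-valued \emph{linear} random projections, dimension $O(s^2\log m/\gamma)$ follows from known results. For one task it is the classical margin argument \citep{arriaga,balcan}, and the projection may be sparse \citep{kane}. For all tasks at once it follows from the argument of Bangachev, Bresler, Kogan and Polyanskiy \citep{bangachev}, which combines the Johnson--Lindenstrauss lemma with Maurey's sampling method \citep{maurey}. We do not claim that rate for linear maps. These proofs use linearity, and a Bloom filter of this dimension is far from linear: a constant fraction of the hash values of each input collide, and are merged by the logical or.

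\subsection{Lower Bounds}

Bangachev et al.\ also prove a tight lower bound for top-$k$ retrieval by packing signed sums of embeddings. Theorem~\ref{thm:margin} applies their packing idea to a family of sets obtained from an expander. Theorem~\ref{thm:topology} adapts B\'ar\'any's proof of the Lov\'asz--Kneser theorem \citep{barany}; see \citep{hatami,frick} for the Borsuk--Ulam theorem in the study of sign-rank. Garg, Kleinberg and Peng \citep{garg} prove a bound nearly quadratic in $s$ for reading single coordinates from a linear encoding.

For dot-products with additive error $\Delta$, Alon's rank bound \citep{alon} applied to disjoint sets gives $s^2/\Delta^2$, up to logarithmic factors. The optimal Johnson--Lindenstrauss lower bound \citep{larsen} uses a specially chosen point set, and lower bounds for restricted isometries \citep{foucart} assume linearity. We know of no earlier bound cubic in $s$ for arbitrary encodings of sets.

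\section{Problem Formulation and Data Model}

Let $\A$ be an alphabet of size $m$, let $2\le s<m$, and let $\X$ be the family of $s$-element subsets of $\A$. Write $b(x)\in\{0,1\}^m$ for the indicator vector of $x\in\X$. An \emph{encoding} is any map $f:\X\to\R^d$. Unmarked norms are Euclidean for vectors and spectral for matrices. Logarithms are natural, $\delta\in(0,1)$, and $c,C$ denote positive absolute constants that may change between occurrences.

\begin{definition}[Separation]
A \emph{task} is a pair of non-empty classes $\Z,\Z'\subset\X$. Its separation under $f$ is
\[
\sep_f(\Z,\Z')=\min_{P,Q}\|\E_Pf-\E_Qf\|^2,
\]
where $P$ and $Q$ range over distributions on $\Z$ and $\Z'$. For $\gamma>0$, the task is \emph{$\gamma$-separated} if $\sep_b(\Z,\Z')\ge\gamma$.
\end{definition}

This is the squared distance between the convex hulls of the encoded classes. It is positive exactly when an affine function strictly separates them. Since $\sep_b\le2s$, we assume $\gamma\le 2s$.

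A random function $\psi:\A\to[d]$ is \emph{$q$-independent} if its values on any $q$ or fewer distinct symbols are independent and uniform. Given mutually independent hash functions $\psi_1,\dots,\psi_k$, the \emph{Bloom filter encoding} is
\[
\phi(x)_j=\one[\psi_i(a)=j\text{ for some }a\in x,\ i\in[k]],\qquad j\in[d].
\]
For $2s$-independent hash functions, the main theorem of \citep{thomas} gives, with probability $1-\delta$ and for all $x,x'$,
\begin{equation}\label{eq:old}
\Big|\frac1k\phi(x)\cdot\phi(x')-b(x)\cdot b(x')\Big|
=O\Big(\frac{s^2k}{d}+\sqrt{\frac{s^3}{d}\log\frac m\delta}+\frac sk\log\frac m\delta\Big).
\end{equation}
Their classification guarantee comes from making this error smaller than $\gamma/6$.

\section{Preserving Margins with Bloom Filters}

\subsection{Encoding for a Single Task}

Let $\pi_0=(1-1/d)^{sk}$ be the probability that a given coordinate of $\phi(x)$ is zero. We encode a weight vector $w\in\R^m$ as
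\[
\theta_w=\frac1{\pi_0k}\sum_{a\in\A}w_a\sum_{i=1}^k\Big(e_{\psi_i(a)}-\frac1d\one\Big),
\]
where $e_j$ is a standard basis vector and $\one$ is the all-ones vector. Centering and dividing by $\pi_0$ remove the average effect of collisions, so collisions no longer have to be rare.

\begin{theorem}\label{thm:readout}
Let $r\ge2$ be even, let the hash functions be $(s+r)$-independent, and let $d\ge2sk$. Fix $w\in\R^m$ and put $M=\max\{\|w\|_\infty,2\|w\|_1/r\}$. For each $x\in\X$ and $L>0$, with probability at least $1-4e^{-L}$,
\begin{equation}\label{eq:readout}
|\theta_w\cdot\phi(x)-w\cdot b(x)|\le9\|w\|\sqrt{\frac{sL}{d}}+\frac{2ML}{k}.
\end{equation}
In particular, for $L=s\log m+\log(4/\delta)$, this holds for all $x\in\X$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:readout}. Taking $w=b(x')$ and $r=2\lfloor s/2\rfloor$ gives an estimate of $b(x)\cdot b(x')$ whose error is that of \eqref{eq:old} without the first term. The maximum-margin weight vector of a task has norm $\sqrt\gamma$ instead of $\sqrt s$, and this is the source of the saving.

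\begin{corollary}\label{cor:single}
Fix a $\gamma$-separated task, let the hash functions be $2s$-independent, and set
\[
L=s\log m+\log(4/\delta),\qquad k=\lceil50L/\gamma\rceil,\qquad d=26sk.
\]
With probability at least $1-\delta$, an affine function of $\phi(x)$ is positive on all of $\Z$ and negative on all of $\Z'$. If $\gamma\le1$ and the hash functions are $(s+2\lceil2s/\sqrt\gamma\rceil)$-independent, the conclusion holds for the same $d$ with only $\lceil9L/\sqrt\gamma\rceil$ hash functions.
\end{corollary}

\begin{remark}
To classify one given input correctly with probability $1-\delta$, the same proof allows $L=\log(4/\delta)$. The dimension is then linear in $s$ and free of $m$. The corresponding pointwise bound in \citep{thomas} is $O(s^2\log m/\gamma)$.
\end{remark}

\subsection{Encoding for All Tasks at Once}

In Corollary~\ref{cor:single} the task is fixed before the hash functions are drawn. The next theorem allows it to be chosen afterwards.

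\begin{theorem}\label{thm:all}
There is an absolute constant $C_0$ with the following property. Let $N\ge1$ be an integer, let $40N\log(m/\delta)\le k\le m$ and $d=2sk$, and let the hash functions be $2sN$-independent. With probability at least $1-\delta$, all distributions $P,Q$ on $\X$ satisfy
\[
\|\E_Pb-\E_Qb\|^2\le C_0\Big(\frac1k\|\E_P\phi-\E_Q\phi\|^2+\frac sN\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. The condition $k\le m$ is harmless, since otherwise $b$ is itself a shorter encoding. Choose $N=\lceil2C_0s/\gamma\rceil$ and normalize the filter as $f=\phi/\sqrt k$, so that $\|f(x)\|^2\le s=\|b(x)\|^2$. Then with
\begin{equation}\label{eq:rate}
k=O\Big(\frac s\gamma\log\frac m\delta\Big),\qquad d=O\Big(\frac{s^2}\gamma\log\frac m\delta\Big),
\end{equation}
\emph{every} $\gamma$-separated task has $\sep_f\ge\sep_b/(2C_0)$.

\begin{remark}
Count $O(q\log m)$ bits for a $q$-independent function, as in \citep{thomas}. For fixed $\delta$, both parts of Corollary~\ref{cor:single} use $O(s^2\log^2m/\gamma)$ bits of seed, as the original construction does. Theorem~\ref{thm:all} uses $O(s^3\log^2m/\gamma^2)$ bits. This is larger, but still polylogarithmic in the alphabet size.
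\end{remark}

\section{Lower Bounds for Arbitrary Encodings}

The encodings in this section may be real-valued and non-linear, and need not be efficiently computable.

\subsection{Preserving Margins and Separability}

\begin{theorem}\label{thm:margin}
Let $\gamma\le s/4$, $t=s^2/\gamma$, $m\ge Ct$ and $\kappa>0$. Suppose that $f:\X\to\R^d$ has $\|f(x)\|^2\le s$ for all $x$, and that $\sep_f\ge\kappa\gamma$ for every $\gamma$-separated task. Then
\[
d\ge\frac{t\log(m/t)}{128\log(1+12/\sqrt\kappa)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:margin}. Together with \eqref{eq:rate}, it shows that for $\gamma\le s/4$ and $m\ge Ct^2$, the least dimension in which all margins are preserved up to a small constant factor $\kappa$ is
\[
\Theta(s^2\log m/\gamma),
\]
and that the Bloom filter attains it. Without any requirement on the margin we have the following bound, proved in Appendix~\ref{app:topology}.

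\begin{theorem}\label{thm:topology}
If $f:\X\to\R^d$ has $\sep_f>0$ for every $\gamma$-separated task, then
\[
d\ge\min\{m,\lfloor4s^2/\gamma\rfloor\}-2s+1.
\]
\end{theorem}

\subsection{Preserving Dot-Products}

Our last result allows the two arguments to be encoded differently, and allows a constant offset.

\begin{theorem}\label{thm:dot}
Let $s\le d\le m/5$. Suppose that $f,g:\X\to\R^d$ and $\nu\in\R$ satisfy
\[
|f(x)\cdot g(x')-b(x)\cdot b(x')-\nu|\le\Delta\quad\text{for all }x,x'\in\X.
\]
Then
\[
\Delta\ge\frac{c}{\log^2d}\sqrt{\frac{s^3}{d}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:dot}. It shows that the middle term of \eqref{eq:old} is unavoidable up to logarithmic factors. After padding with zero coordinates if necessary, any encoding with error $\Delta<\gamma/6$ satisfies
\[
\max\{d,s\}\ge\min\Big\{\frac m5,\ \frac{c\,s^3}{\gamma^2\log^4m}\Big\}.
\]
For example, take $\gamma=1$ and $m=s^5$. Margins can be preserved in dimension $\Theta(s^2\log s)$, while the dot-product condition requires dimension $s^{3-o(1)}$.

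\section{Conclusion and Discussion}

For large alphabets, a Bloom filter with a constant fraction of its bits set preserves the margins of linear classifiers in as few dimensions as any encoding, up to a constant. Its binary output and its collisions cost only a constant factor. The cubic dimension in the earlier analysis is the true price of preserving all dot-products, which classification does not need.

Some questions remain. We do not know whether Theorem~\ref{thm:all} holds for $2s$-independent hash functions. Theorems~\ref{thm:margin} and~\ref{thm:topology} concern encodings that serve all tasks, and we prove no matching bound for a random encoding that serves one. A polylogarithmic gap remains for dot-products. Finally, the results are asymptotic, and we have not optimized constants.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:readout} and Corollary~\ref{cor:single}}\label{app:readout}

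We first need a Bernstein-type estimate under limited independence. As usual \citep{schmidt}, it comes from comparing low moments with the independent case.

\begin{lemma}\label{lem:mgf}
Let $r\ge2$ be even, let the $I_a$ be $r$-wise independent Bernoulli variables of mean $\rho$, and let $Y=\sum_aw_a(I_a-\rho)$. If $|\beta|\,\|w\|_\infty\le1$ and $|\beta|\,\|w\|_1\le r/2$, then $\E e^{\beta Y}\le\exp(4\beta^2\rho\|w\|^2)$.
\end{lemma}

\begin{proof}
Let $T(z)=\sum_{j=0}^rz^j/j!+z^r/r!$. For $|z|\le r/2$, the terms of the exponential series beyond degree $r$ have absolute sum at most $z^r/r!$, so $e^z\le T(z)$. For every real $z$,
\[
T(z)\le1+z+2(e^{|z|}-1-|z|)\le1+z+4(\cosh z-1).
\]
Let $\tilde Y$ be the fully independent version of $Y$, and put $v=\beta^2\rho\|w\|^2$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\E\cosh(\beta\tilde Y)\le e^v$. Since $|\beta Y|\le r/2$ and $T$ has degree $r$,
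\[
\E e^{\beta Y}\le\E T(\beta Y)=\E T(\beta\tilde Y)\le1+4(e^v-1)\le e^{4v}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:readout}]
Assume $w\ne0$. Let $S$ be the support of $\phi(x)$ and let $\rho=|S|/d\le sk/d$. Every hash value of a symbol of $x$ lies in $S$. Hence
\begin{equation}\label{eq:split}
\pi_0\big(\theta_w\cdot\phi(x)-w\cdot b(x)\big)=(1-\rho-\pi_0)\,w\cdot b(x)+\frac1k\sum_{i=1}^kY_i,
\end{equation}
where $Y_i=\sum_{a\notin x}w_a(\one[\psi_i(a)\in S]-\rho)$.

The variable $\rho$ has mean $1-\pi_0$. It is a function of $sk$ independent hash values, each of which changes it by at most $1/d$. By McDiarmid's inequality, except with probability $2e^{-L}$,
\[
|1-\rho-\pi_0|\le\sqrt{skL/2}\big/d\le\tfrac12\sqrt{L/d}.
\]
The first term on the right of \eqref{eq:split} is then at most $\frac12\|w\|\sqrt{sL/d}$ in absolute value.

Now condition on these $sk$ values, which fixes $S$. The hash functions remain mutually independent, and each is $r$-independent outside $x$. Lemma~\ref{lem:mgf} gives $\E\exp(\beta\sum_iY_i)\le e^{\beta^2V}$ for $|\beta|\le1/M$, where $V=4k^2s\|w\|^2/d$. Apply Markov's inequality at $\pm\beta$, with $\beta=\min\{\sqrt{L/V},1/M\}$. Except with probability $2e^{-L}$,
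\[
\frac1k\Big|\sum_iY_i\Big|\le\frac{\beta V+L/\beta}k\le\frac{2\sqrt{VL}+ML}k=4\|w\|\sqrt{\frac{sL}d}+\frac{ML}k.
\]
Since $\pi_0\ge1-sk/d\ge1/2$, we obtain \eqref{eq:readout}. The last claim is a union bound over at most $m^s$ sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Let $P,Q$ attain $\sep_b$. Put $w=\E_Pb-\E_Qb$ and $\gamma_0=\|w\|^2\ge\gamma$. Optimality gives $w\cdot b(x)\ge w\cdot\E_Pb$ on $\Z$ and $w\cdot b(x)\le w\cdot\E_Qb$ on $\Z'$. These two levels differ by $\gamma_0$. So it suffices to make the error in \eqref{eq:readout} less than $\gamma_0/2$, and to threshold at their midpoint.

Since $d\ge1300sL/\gamma$, the first error term is less than $\gamma_0/4$. Also $\|w\|_\infty\le\min\{1,\sqrt{\gamma_0}\}$ and $\|w\|_1\le2s$. For the first claim take $r=2\lfloor s/2\rfloor\ge2s/3$. Then $M\le6$ and $2ML/k<\gamma_0/4$. For the second take $r=2\lceil2s/\sqrt\gamma\rceil$. Then $M\le\sqrt{\gamma_0}$ and $2ML/k\le2\gamma_0/9$. In both cases $d\ge2sk$.
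\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

The $s$ largest coordinates of $\E_Pb-\E_Qb$ are handled by Theorem~\ref{thm:readout}. For the others we apply Maurey's sampling \citep{maurey} at every scale, as in \citep{haviv}, and use only lower tail estimates, as in the small-ball method \citep{mendelson}. This controls an $L_{4/3}$ norm with no logarithmic loss, and that norm is sufficient.

\paragraph{Notation.} Put $p=k/d=1/(2s)$ and $L=10s\log(m/\delta)$, so that $L/k\le s/N$. Let $A_{aj}=|\{i:\psi_i(a)=j\}|$ and $R_j=\{a:A_{aj}>0\}$. For distributions $P,Q$ on $\X$ and a set $R\subset\A$, define
\[
h_{P,Q}(R)=P(x\cap R\ne\varnothing)-Q(x\cap R\ne\varnothing).
\]
The $j$-th coordinate of $\E_P\phi-\E_Q\phi$ is $h_{P,Q}(R_j)$. Let $\hat\mu$ be the empirical distribution of $R_1,\dots,R_d$. Let $\mu$ be the law of $R=\{a:\xi_a>0\}$, where the $\xi_a$ are independent Poisson variables of mean $p$.

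We use a standard Poisson comparison \citep{mitzenmacher}. In the \emph{Poisson model} all the $A_{aj}$ are independent Poisson variables of mean $p$. Let $T$ be a set of at most $2sN$ symbols. Conditioning on $\sum_jA_{aj}=k$ for each $a\in T$ gives the true law of $(A_{aj})_{a\in T,\,j\in[d]}$. These conditions are independent, and each has probability at least $1/(e\sqrt k)\ge m^{-2}$. So an event that involves only symbols of $T$ has true probability at most $m^{2|T|}$ times its probability in the Poisson model.

\paragraph{Step 1: three events.}
Call $(P',Q')$ an \emph{$n$-sample} if each of $P',Q'$ is the empirical distribution of an $n$-tuple of members of $\X$. The first event is that
\begin{equation}\label{eq:event1}
\mu(|h_{P',Q'}|\ge\tau)\le2\hat\mu(|h_{P',Q'}|\ge\tau)+n/N
\end{equation}
for all $n\le N$, all $n$-samples and all $\tau>0$. Only the $n$ thresholds $1/n,2/n,\dots,1$ need to be checked. Fix a sample and a threshold, and let $\alpha$ be the left side. Failure requires $\alpha>n/N$ and an empirical frequency below $\alpha/2$. In the Poisson model, Chernoff's bound gives this probability at most
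\[
e^{-\alpha d/8}\le e^{-nsk/(4N)}\le e^{-nL}\le\delta m^{-10ns}.
\]
There are at most $m^{2ns}$ samples, and each involves at most $2ns$ symbols. The first event therefore fails with probability at most $\delta\sum_{n\ge1}nm^{-4ns}\le\delta/3$.

Let $\W$ consist of the vectors in $[-1,1]^m$ with at most $s$ non-zero entries, all multiples of $1/N$. Then $|\W|\le(m(2N+1))^s\le m^{3s}$. The second event is that
\begin{equation}\label{eq:event2}
|\theta_w\cdot\phi(x)-w\cdot b(x)|\le9\|w\|\sqrt{L/(2k)}+6L/k\qquad(w\in\W,\ x\in\X).
\end{equation}
Apply Theorem~\ref{thm:readout} with $r=2\lfloor s/2\rfloor$, for which $M\le3$. The failure probability is at most $4m^{4s}e^{-L}\le\delta/3$.

For $w\in\W$ let $v^w=\pi_0k\theta_w$, so that $v^w_j=\sum_aw_a(A_{aj}-p)$. The third event is that
\begin{equation}\label{eq:event3}
\sum_{j=1}^d\log\cosh(v^w_j/4)\le k\|w\|^2/16+L\qquad(w\in\W).
\end{equation}
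In the Poisson model the $v^w_j$ are independent, and $\E\cosh(v^w_j/4)\le\exp(p\|w\|^2/16)$. Markov's inequality bounds the failure probability for one $w$ in that model by $e^{-L}$. The third event thus fails with true probability at most $m^{3s}m^{2s}e^{-L}\le\delta/3$.

Assume from now on that all three events hold. Fix arbitrary $P,Q$ and write
\[
u=\E_Pb-\E_Qb,\qquad F=\E_P\phi-\E_Q\phi,\qquad\sigma^2=\|F\|^2/k+s/N.
\]
The entries of $u$ and $F$ lie in $[-1,1]$. Write $u=u'+u''$, where $u'$ keeps $s$ coordinates of largest absolute value. We must show that $\|u\|\le C\sigma$.

\paragraph{Step 2: the large coordinates.}
Round $u'$ towards zero to obtain $w\in\W$. For real $z$ and $|y|\le1$, Jensen's inequality and $\log(1\pm y)\le\pm y$ give
\[
zy\le\log\cosh z+\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y)\le\log\cosh z+y^2.
\]
Apply this with $z=v_j^w/4$ and $y=F_j$, and sum over $j$. By \eqref{eq:event3} and $\pi_0\ge1/2$,
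\[
\theta_w\cdot F\le\tfrac12\|w\|^2+8L/k+8\|F\|^2/k\le\tfrac12\|w\|^2+8\sigma^2.
\]
Averaging \eqref{eq:event2} over $P$ and over $Q$ now gives
\[
\|w\|^2\le w\cdot u\le\tfrac12\|w\|^2+13\sigma\|w\|+20\sigma^2.
\]
Hence $\|w\|\le C\sigma$, and $\|u'\|\le\|w\|+\sqrt s/N\le C\sigma$.

\paragraph{Step 3: a moment bound.}
Let $h=h_{P,Q}$ and $\varepsilon^2=\|F\|^2/d+1/N$, so that $s\varepsilon^2\le\sigma^2$. For $n\le N$, draw an $n$-sample independently from $P$ and $Q$, and let $h'=h_{P',Q'}$. For each fixed $R$, Hoeffding's inequality shows that $|h'(R)-h(R)|>\tau$ has probability at most $\eta=2e^{-n\tau^2/2}$. Take expectations over the sample and use \eqref{eq:event1}:
\begin{align*}
\mu(|h|\ge3\tau)&\le\E\,\mu(|h'|\ge2\tau)+\eta\le2\,\E\,\hat\mu(|h'|\ge2\tau)+n/N+\eta\\
&\le2\hat\mu(|h|\ge\tau)+n/N+3\eta\le2\varepsilon^2/\tau^2+n\varepsilon^2+6e^{-n\tau^2/2}.
\end{align*}
Let $\tau=y\varepsilon$ with $y\ge1$. If $\tau>1$, the left side is zero. Otherwise $1\le y^{-3/2}\varepsilon^{-2}\le N$, so we may take $n=\lceil y^{-3/2}\varepsilon^{-2}\rceil\le2y^{-3/2}\varepsilon^{-2}$. In both cases
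\[
\mu(|h|\ge3y\varepsilon)\le2y^{-2}+2y^{-3/2}+6e^{-\sqrt y/2}\le Cy^{-3/2}.
\]
Integrating this tail gives $(\E_\mu|h|^{4/3})^{3/4}\le C\varepsilon$.

\paragraph{Step 4: the small coordinates.}
With $\xi$ and $R$ as in the definition of $\mu$, independence gives
\[
\E\big[(\xi_a-p)\one[x\cap R\ne\varnothing]\big]=pe^{-sp}\,\one[a\in x].
\]
So $G=\sum_au''_a(\xi_a-p)$ satisfies $\E[G\,h(R)]=pe^{-1/2}\|u''\|^2$. Since $\|u''\|_\infty^2\le\|u\|^2/s=2p\|u\|^2$,
\[
\E G^4=3p^2\|u''\|^4+p\sum_a(u''_a)^4\le5p^2\|u\|^4.
\]
H\"older's inequality and Step 3 give $\|u''\|^2\le Cp^{-1/2}\varepsilon\|u\|\le C\sigma\|u\|$. Together with Step 2, this yields $\|u\|^2\le C\sigma^2+C\sigma\|u\|$, and hence $\|u\|\le C\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

Put $n=\lfloor s/(4\gamma)\rfloor\ge s/(8\gamma)$, $m'=\lfloor m/s\rfloor$ and $J=\lfloor\frac13(m'/(64n))^{s/4}\rfloor$. We have $m'/(64n)\ge m/(32t)$. So $J/4\ge(m/t)^{s/8}$ when the constant in $m\ge Ct$ is large enough.

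\paragraph{Step 1: an expanding family.}
We claim that there are $2nJ$ members of $\X$ such that any $r\le4n$ of them cover at least $3sr/4$ symbols. For $s\le3$ we have $2nJ\le m'$, and disjoint sets suffice. For $s\ge4$, take $s$ disjoint blocks of $m'$ symbols. Let each set choose one uniform symbol from each block, with all choices independent. Reveal the $sr$ choices of $r$ given sets in turn. Each repeats an earlier symbol with conditional probability at most $r/m'$. Thus at least $sr/4$ repeats occur with probability at most $2^{sr}(r/m')^{sr/4}$. The total failure probability is at most
\[
\sum_{r=1}^{4n}\Big[\frac{2enJ}{r}\Big(\frac{16r}{m'}\Big)^{s/4}\Big]^r\le\sum_{r\ge1}(e/6)^r<1,
\]
because the bracket is largest at $r=4n$. This proves the claim.

\paragraph{Step 2: small tasks are separated.}
We follow the argument of \citep{berinde}. Take at most $4n$ of the sets, with coefficients ordered as $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Let $c_i$ count the symbols of the $i$-th set $x_i$ that occur in an earlier one. Then $\sum_{i\le r}c_i\le sr/4$ for each $r$, and summation by parts gives
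\[
\Big\|\sum_i\alpha_ib(x_i)\Big\|_1\ge\sum_i|\alpha_i|(s-2c_i)\ge\frac s2\|\alpha\|_1.
\]
Divide these sets into two non-empty classes in any way. Every vector $\E_Pb-\E_Qb$ for this task has $\ell_1$ norm at least $s$ and at most $4ns$ non-zero entries. Its squared Euclidean norm is at least $s/(4n)\ge\gamma$, so the task is $\gamma$-separated.

\paragraph{Step 3: packing signed sums.}
This step uses the idea of \citep{bangachev}. Label the sets $x_{ij},x'_{ij}$ for $i\in[n]$, $j\in[J]$, and put $v_{ij}=f(x_{ij})-f(x'_{ij})$. Let $\alpha\ne0$ have at most $2n$ non-zero entries. Then $\sum\alpha_{ij}v_{ij}/\|\alpha\|_1$ has the form $\E_Pf-\E_Qf$ for a task from Step 2. Therefore
\begin{equation}\label{eq:signed}
\Big\|\sum\alpha_{ij}v_{ij}\Big\|\ge\sqrt{\kappa\gamma}\,\|\alpha\|_1.
\end{equation}
A Hamming ball of radius $n/2$ in $[J]^n$ has at most $2^nJ^{n/2}$ words. A greedy choice therefore gives at least $(J/4)^{n/2}$ words at pairwise distance at least $n/2$. For each such word $\omega$, choose signs so that $y_\omega=\sum_i\pm v_{i,\omega_i}$ has $\|y_\omega\|^2\le4sn$. This is possible because the bound holds on average over random signs. By \eqref{eq:signed}, the points $y_\omega$ are at least $n\sqrt{\kappa\gamma}$ apart. Comparing volumes,
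\[
(J/4)^{n/2}\le\Big(1+\frac{4\sqrt{sn}}{n\sqrt{\kappa\gamma}}\Big)^d\le(1+12/\sqrt\kappa)^d.
\]
The logarithm of the left side is at least $(ns/16)\log(m/t)\ge(t/128)\log(m/t)$. \qed

\subsection{Proof of Theorem~\ref{thm:topology}}\label{app:topology}

We use the Borsuk--Ulam theorem: a continuous odd map from the sphere $S^{d+1}$ to $\R^{d+1}$ has a zero.

Let $n=\min\{m,\lfloor4s^2/\gamma\rfloor\}$, identify $[n]$ with part of $\A$, and suppose that $d\le n-2s$. Let $V\subset\R^n$ consist of the values at $1,\dots,n$ of the polynomials of degree at most $d+1$. It has dimension $d+2$. Each non-zero $v\in V$ has at least $n-d-1\ge2s-1$ non-zero entries, and so has $s$ entries of the same sign. With $z_+=\max\{z,0\}$, define
\[
H(v)=\sum_{x\subset[n],\,|x|=s}\Big(\prod_{a\in x}(v_a)_+-\prod_{a\in x}(-v_a)_+\Big)\,(f(x),1)\in\R^{d+1}.
\]
This map is continuous and odd, so it vanishes at some unit vector $v\in V$. The last coordinate shows that the two families of weights have the same total, and this total is positive. Let $\Z$ and $\Z'$ be the families of $s$-subsets of the positive and of the negative support of $v$. Normalizing the weights shows that $\sep_f(\Z,\Z')=0$.

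These supports are disjoint. If their sizes are $n_+$ and $n_-$, the Cauchy--Schwarz inequality gives $\sep_b(\Z,\Z')\ge s^2/n_++s^2/n_-\ge4s^2/n\ge\gamma$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:dot}}\label{app:dot}

We extract the bilinear part of the error and pair it with a projection of large rank. The next lemma bounds such pairings. Its truncation argument follows Pisier's bound on the $K$-convexity constant \citep{pisier} and Razborov's method in communication complexity \citep{razborov}.

\begin{lemma}\label{lem:coupling}
Let $\E_\rho$, for $\rho$ in an interval $\mathcal I$, denote joint distributions of $(Z,Z')$ with fixed marginals, under which $Z,Z'$ are independent at $\rho=0$. Suppose that the marginal $L_2$ spaces have orthonormal bases $(h_I)$ and $(h'_I)$ with
\[
\E_\rho[h_I(Z)h'_{I'}(Z')]=\one[I=I']\,\lambda_I\rho^{|I|},
\]
where $|\lambda_I|\le1$ and the degree $|I|$ is a non-negative integer. Let $K(Z,Z')$ be the entry of a fixed finite matrix, in a row determined by $Z$ and a column determined by $Z'$. Suppose that the matrix has entries in $[-D,D]$ and rank at most $R$, where $R\ge2$. Then
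\[
\Big|\sum_{|I|=1}\lambda_I\E_0[Kh_Ih'_I]\Big|\le
\begin{cases}CD\log^2R&\text{if }\mathcal I=[0,\frac12],\\ CD\log R&\text{if }\mathcal I=[-\frac12,\frac12].\end{cases}
\]
\end{lemma}

\begin{proof}
Take a singular value decomposition $K=\sum_l\sigma_l\alpha_l(Z)\beta_l(Z')$ with respect to the marginals. Then $\sum_l\sigma_l^2=\E_0K^2\le D^2$, so $\sum_l\sigma_l\le\sqrt RD$. Expand the unit vectors $\alpha_l,\beta_l$ in the two bases. By Cauchy--Schwarz,
\[
\E_\rho K=\sum_{j\ge0}c_j\rho^j\quad\text{with}\quad\sum_j|c_j|\le\sqrt RD,
\]
and the sum to be bounded is $c_1$. Truncating at degree $r=\lceil\log_2R\rceil$ changes the series by at most $D$ on $\mathcal I$. The resulting polynomial is therefore bounded by $2D$ there. Markov's inequality for polynomials on $[0,\frac12]$ gives $|c_1|\le8r^2D$. Bernstein's inequality for polynomials, at the center of $[-\frac12,\frac12]$, gives $|c_1|\le4rD$.
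\end{proof}

We also use the matrix Chernoff bound \citep[Theorem 5.1.1]{tropp}. If the $X_i$ are independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le B$, then
\begin{equation}\label{eq:chernoff}
\E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\E X_i\Big\|+B\log n.
\end{equation}

\paragraph{Step 1: signed inputs.}
Let $n=2d$. Since $m\ge2n+s$, we may name $2n$ symbols $(a,\pm1)$, $a\in[n]$, and reserve $s$ others for padding. For $z\in\{0,\pm1\}^n$, let $\chi(z)$ indicate that $z$ has at most $s$ non-zero entries. In that case let $x(z)$ consist of the symbols $(a,z_a)$ with $z_a\ne0$, completed to size $s$ by an initial segment of the padding. Put
\[
U(z)=f(x(z))-f(x(-z)),\qquad V(z)=\tfrac12\big(g(x(z))-g(x(-z))\big),
\]
and put $U(z)=V(z)=0$ if $\chi(z)=0$. The padding and the offset $\nu$ cancel in these differences. Hence the matrix
\[
K(z,z')=U(z)\cdot V(z')-\chi(z)\chi(z')\,z\cdot z'
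\]
has entries of absolute value at most $2\Delta$. Its rank is at most $d+n\le2n$.

Let $p=s/(2n)\le1/4$. Let all coordinates of $z$ and $z'$ be independent, taking each of the values $\pm1$ with probability $p/2$. Define the $n\times n$ matrix
\[
E_{ab}=p^{-2}\,\E[z_az'_bK(z,z')].
\]
By symmetry of the signs, $p^{-1}\E[z_a\chi(z)z]=\eta e_a$, where $\eta=\Pr(\mathrm{Bin}(n-1,p)\le s-1)\ge1/2$ by Markov's inequality. Thus $E=\Gamma-\eta^2I$, where $\Gamma_{ab}=p^{-2}\E[z_aU(z)]\cdot\E[z'_bV(z')]$ has rank at most $n/2$. Let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. Then
\begin{equation}\label{eq:trace}
\Big|\sum_{a,b}\Pi_{ab}E_{ab}\Big|=\eta^2\operatorname{tr}\Pi\ge n/8.
\end{equation}
We bound separately the contributions of the entries of $\Pi$ above and below $\sqrt p$ in absolute value.

\paragraph{Step 2: large entries.}
Fix a permutation $\pi$ of $[n]$ and signs $\epsilon_a$. Independently for each $a$, set $z'_{\pi(a)}=\epsilon_az_a$ with probability $\rho$, and otherwise draw $z'_{\pi(a)}$ afresh. On one coordinate, the functions
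\[
1,\qquad z/\sqrt p,\qquad(z^2-p)/\sqrt{p(1-p)}
\]
form an orthonormal basis. Take products of these functions, evaluated at $z_a$ on one side and at $\epsilon_az'_{\pi(a)}$ on the other. They satisfy the hypothesis of Lemma~\ref{lem:coupling} on $[0,\frac12]$, with $\lambda_I=1$ and $|I|$ the number of non-constant factors.

The sum in the lemma equals $p\sum_a\epsilon_aE_{a,\pi(a)}$ plus a term that does not depend on $\epsilon$. Subtract the sums for $\epsilon$ and $-\epsilon$, and choose the signs to match the entries. This gives
\[
\sum_a|E_{a,\pi(a)}|\le C\Delta p^{-1}\log^2n\quad\text{for every }\pi.
\]
The matrix $(\Pi_{ab}^2)$ has row and column sums at most $1$. It is therefore dominated entrywise by a doubly stochastic matrix, which by Birkhoff's theorem is an average of permutation matrices. Consequently
\begin{equation}\label{eq:large}
\sum_{|\Pi_{ab}|>\sqrt p}|\Pi_{ab}E_{ab}|\le p^{-1/2}\sum_{a,b}\Pi_{ab}^2|E_{ab}|\le C\Delta p^{-3/2}\log^2n.
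\end{equation}

\paragraph{Step 3: small entries.}
Let $W_{ab}=\Pi_{ab}\one[|\Pi_{ab}|\le\sqrt p]$. The rows and columns of $W$ have norm at most $1$. The symmetric matrix $\Pi-W$ has absolute row sums at most $p^{-1/2}$, so $\|W\|\le2p^{-1/2}$.

Write $z_a=\zeta_a\sign(G_a)$ and $z'_b=\zeta'_b\sign(G'_b)$, with independent Bernoulli variables $\zeta_a,\zeta'_b$ of mean $p$ and independent standard Gaussian vectors $G,G'$. Put $W'=W\diag(\zeta')$ and $W^*=\diag(\zeta)W'$, and let $B$ be the largest squared norm of a row of $W'$. Apply \eqref{eq:chernoff} to the outer products of the columns of $W'$, and then to the diagonal matrices $\zeta'_b\diag(W_{1b}^2,\dots,W_{nb}^2)$. This gives
\[
\E\|W'\|^2\le2p\|W\|^2+\log n\le8+\log n,\qquad\E B\le2p+p\log n.
\]
A third application, to the outer products of the rows of $W^*$ with $\zeta'$ fixed, gives
\begin{equation}\label{eq:submatrix}
\E\|W^*\|^2\le2p\,\E\|W'\|^2+\E B\log n\le Cp\log^2n.
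\end{equation}

Now fix $\zeta,\zeta'$ with $W^*\ne0$, and take a full singular value decomposition $W^*/\|W^*\|=\sum_{i=1}^n\lambda_iu_iv_i^{T}$. For $|\rho|\le1/2$, couple $G$ and $G'$ so that the Gaussian pairs $(u_i\cdot G,\,v_i\cdot G')$ are independent, with correlations $\rho\lambda_i$. Products of normalized Hermite polynomials in these coordinates satisfy the hypothesis of Lemma~\ref{lem:coupling} on $[-\frac12,\frac12]$, with $|I|$ the total degree. The lemma gives, for independent $G,G'$,
\[
\Big|\sum_{a,b}W^*_{ab}\,\E[G_aG'_bK\mid\zeta,\zeta']\Big|\le C\Delta\|W^*\|\log n.
\]
This also holds when $W^*=0$. The value of $K$ depends on $G,G'$ only through their signs, and $\E|G_a|=\sqrt{2/\pi}$. So the sum on the left equals $\frac2\pi\sum_{a,b}W_{ab}\E[z_az'_bK\mid\zeta,\zeta']$. Averaging over $\zeta,\zeta'$ and using \eqref{eq:submatrix},
\begin{equation}\label{eq:small}
\Big|\sum_{a,b}W_{ab}E_{ab}\Big|\le C\Delta p^{-2}\,\E\|W^*\|\log n\le C\Delta p^{-3/2}\log^2n.
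\end{equation}

\paragraph{Step 4: conclusion.}
Combining \eqref{eq:trace}, \eqref{eq:large} and \eqref{eq:small} gives $n/8\le C\Delta(2n/s)^{3/2}\log^2n$. Since $n=2d$ and $d\ge2$, this is the claimed bound. \qed

\end{document}
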